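\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\W}{{\mathbf W}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\bi}{{\boldsymbol i}}
\newcommand{\bj}{{\boldsymbol j}}
\newcommand{\bl}{{\boldsymbol l}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eMC}{e^{\textup{MC}}}
\DeclareMathOperator{\Int}{INT}

\title{Confidence intervals of stable linear Monte Carlo quadrature\\
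for dominating mixed smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when linear randomized quadrature rules with $n$ nodes have
confidence intervals of optimal order, at confidence level $1-\delta$,
on the Sobolev spaces $\W_p^s([0,1]^d)$ of dominating mixed smoothness,
where $s\in\N$ and $1<p<\infty$.
For \emph{stable} rules, whose absolute weights have a bounded sum,
and for $\delta\ge 1/n$, this happens if and only if $d\le2$ or $p>2$.
In dimension two we construct an unbiased rule with positive weights
that is of optimal order among all randomized algorithms for all small $\delta$ at once,
down to the worst case.
For $p\ge2$ its error is of order $n^{-s-1/2}\min\{\log\delta^{-1},\,n\log n\}^{1/2}$.
For $d\ge3$, $p\le2$ and $\delta\ge1/n$, every stable linear rule
loses a power of $\log\delta^{-1}$ against non-linear methods,
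even if it is tuned to~$\delta$.
When $p=2$, its error is at least of order $n^{-s-1/2}(\log\delta^{-1})^{(d-1)/2}$,
whereas non-linear methods achieve any exponent larger than $1/2$.
\end{abstract}

\textbf{Keywords.\;} Monte Carlo integration; dominating mixed smoothness;
information-based complexity; linear methods; confidence intervals.

\section{Introduction}

Our task is to approximate $\Int f=\int_{[0,1]^d}f(\bx)\,\mathrm d\bx$
for functions from the Sobolev space $\W=\W_p^s([0,1]^d)$
of dominating mixed smoothness, which has the norm
\[
  \|f\|_\W:=\Bigl(\sum_{|\boldsymbol\alpha|_\infty\le s}
     \|D^{\boldsymbol\alpha}f\|_{p}^p\Bigr)^{1/p}.
\]
Throughout, $s\in\N$ and $1<p<\infty$, so the functions are H\"older continuous
with exponent $1-1/p$.
The \emph{probabilistic error} of a randomized algorithm $A_n$ at uncertainty~$\delta$ is
\[
  e(A_n,\delta,\W):=\sup_{\|f\|_\W\le1}
     \inf\bigl\{\eps>0\colon \P(|A_n(f)-\Int f|>\eps)\le\delta\bigr\}.
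\]
Its infimum over all algorithms with at most $n$ function values,
including adaptive and non-linear ones, is denoted by $\eMC(n,\delta,\W)$.
A \emph{linear} rule has the form
\[
  Q_n(f)=\sum_{i=1}^n w_if(\bx_i)
\]
with random nodes and weights that do not depend on $f$.
For $B\ge1$ we call it \emph{$B$-stable} if $\sum_i|w_i|\le B$
with probability at least $\frac12$.
We write $e^B(n,\delta,\W)$ for the infimum over $B$-stable linear rules;
here the rule may depend on $\delta$. We abbreviate
\[
  L:=\log\delta^{-1},\qquad \gamma:=1-\frac1{\min\{2,p\}},\qquad \sigma:=s-\frac1p .
\]

The optimal deterministic error on $\W$ is of order $n^{-s}(\log n)^{(d-1)/2}$,
see~\cite{DTU18}.
The optimal root mean squared error is of order $n^{-s-\gamma}$, without any logarithm.
Ullrich~\cite{Ul17} proved this with the randomized Frolov rule of Krieg and Novak~\cite{KN17}.
The probabilistic error was studied by Kunsch and Rudolf~\cite{KR19}.
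Their result for functions of one variable gives
\begin{equation}\label{eq:KR}
  \eMC(n,\delta,\W)\succeq n^{-s}\min\{1,\,(L/n)^\gamma\}.
\end{equation}
The two standard upper bounds do not match this for $d\ge2$, compare~\cite[Sec~4]{KR19}.
A median of independent Frolov rules gives $(L/n)^{s+\gamma}$,
and control variates with a median-of-means lose a power of $\log n$.
Both methods are non-linear, as are the medians of scrambled nets
in recent work such as~\cite{YZP26}.
For isotropic Sobolev spaces of continuous functions,
Kunsch~\cite{Ku23} showed that non-linearity is unnecessary:
his \emph{stratified control variates} (SCV) form a stable linear rule
that is optimal for all $\delta$.
He asked in which cases linear methods can have optimal confidence properties,
and he singled out mixed smoothness as a challenge.

We answer this question for stable rules and $\delta\ge1/n$,
see Corollary~\ref{cor:class}. The answer has three parts.
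For $d=2$, Theorem~\ref{thm:plane} provides unbiased linear rules $Q_n$ with positive weights,
independent of $\delta$ and $p$, such that
\begin{equation}\label{eq:plane}
  e(Q_n,\delta,\W)\asymp\eMC(n,\delta,\W)\asymp
   n^{-s-\gamma}\,\Lambda^\gamma(\log\Lambda)^{1/2-\gamma},
  \qquad\Lambda:=\min\{L,\,n\log n\}.
\end{equation}
There is no restriction linking $n$ and $\delta$ here.
The rules come from a new construction that we call \emph{steered combs}.
For $p>2$ and any $d$, a relative of SCV attains~\eqref{eq:KR} as long as $L\le n^c$
for some $c>0$, see Theorem~\ref{thm:p>2}.
For $p\le2$ and $d\ge3$ there is an obstruction.
Theorems~\ref{thm:stable} and~\ref{thm:adaptive} show that, for $\delta\ge1/n$ and any $\eta>0$,
\begin{equation}\label{eq:gap}
  e^B(n,\delta,\W)\succeq B^{-1}n^{-s-\gamma}L^{(d-1)\gamma},
  \qquad \eMC(n,\delta,\W)\preceq n^{-s-\gamma}L^{\gamma+\eta}.
\end{equation}
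For $p=2$, randomization removes the factor $(\log n)^{(d-1)/2}$ from the mean error,
but for stable linear rules the same power comes back on $\log\delta^{-1}$.
Unlike the negative result in~\cite[Sec~3]{Ku23},
this occurs on a space of continuous functions, and for arbitrarily high smoothness.

The main contributions are the construction of Section~\ref{sec:combs}
and the lower bound of Theorem~\ref{thm:stable}.
The bounds for general algorithms serve as the benchmark.
For $d\ge3$ we do not treat unstable rules, and we do not determine the exact order of $e^B$
when $p\le2$, see Remark~\ref{rem:open}.

\textbf{Asymptotic notation:}
We write $\preceq$ for an inequality up to a constant that may depend on $p,s,d$
and on auxiliary parameters such as $r$ and $\eta$, but not on $n,\delta,B,f$.
It is required for $n\ge n_0$ and $\delta\le\delta_0$,
with thresholds that depend on the same parameters.
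The symbol $\asymp$ means that both $\preceq$ and $\succeq$ hold.

\textbf{Dyadic notation:}
For $\bj\in\Z^d$, let $\D_\bj$ be the family of half-open dyadic boxes
with side lengths $2^{-j_1},\dots,2^{-j_d}$.
They have \emph{shape} $\bj$ and \emph{level} $|\bj|:=j_1+\dots+j_d$.
Fix an integer $r\ge s$.
Let $V_\bj$ consist of the functions that are polynomials of degree at most $r$
in each variable on every box of $\D_\bj$.
In one variable, $P_j$ is the orthogonal projection onto $V_j$.
We extend $f\in\W$ by zero outside $[0,1)^d$ and use the multiwavelet expansion~\cite{Al93}
\[
  f=\sum_{\bj\in\N_0^d}f_\bj,\qquad
  f_\bj:=\bigotimes_{k=1}^d(P_{j_k}-P_{j_k-1})f\in V_\bj,\qquad
  c_R(f):=\sup_R|f_\bj|\quad(R\in\D_\bj),
\]
where a factor with $j_k=0$ is to be read as $P_0$.
By Lemma~\ref{lem:LP}, $c_R(f)\preceq|R|^\sigma\|f\|_\W$, so the series converges uniformly.
Finally, $[X]$ denotes the sub-Gaussian norm of a random variable,
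see Appendix~\ref{app:stoch}.

\section{Steered combs}\label{sec:combs}

In this section $d=2$.
The rule will be the final state of a martingale of measures.
It starts from a family of long horizontal segments,
and in each step every segment shrinks to a random part of itself.
One such process integrates the indicators of large dyadic boxes exactly,
but it cannot exploit higher smoothness.
We therefore run further processes with fewer segments and less mass,
and we bias their steps so as to cancel the low-frequency error of the earlier ones.
The step is inspired by two-dimensional Riesz products~\cite{Te95}
and their connection with binary nets, found by Bilyk and Feldheim~\cite{BF17}.

We work on the quadrant $[0,\infty)^2$ with Lebesgue measure $\lambda$.
A function is identified with the measure of which it is the density,
and $\nu(\phi):=\int\phi\,\mathrm d\nu$.
Test functions $\phi$ always have bounded support.
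Let $b=2^\beta$, where $\beta\in\N$ will be fixed in~\eqref{eq:mass}.
Constants $C$ in this section depend only on $r$, and in particular not on $b$.

A \emph{comb of shape} $\bi\in\Z^2$ is a measure $\rho$ with two properties.
First, it is a sum of \emph{teeth}, with repetitions allowed.
A tooth is the uniform measure of mass $b^{-3}2^{-|\bi|}$ on a segment $I\times\{y\}$,
where $I$ is a dyadic interval of length $2^{-i_1}$. Second,
\begin{equation}\label{eq:net}
  \rho(R)=|R|\qquad\text{if $R$ has level at most $|\bi|$, or shape $\bi+(0,\beta)$.}
\end{equation}
We divide each $R\in\D_\bi$ into $b\times b$ congruent \emph{cells}.
By~\eqref{eq:net}, each row of cells contains exactly $b^2$ teeth,
and $\rho(Z)=|Z|$ for each cell $Z$.

For every shape there is a random comb with expectation $\lambda$.
Let $(v_k)_{k\ge0}$ be the binary van der Corput sequence and let $U$ be uniform on $[0,1)$.
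Above the $k$-th interval of length $2^{-i_1}$, place teeth at the heights
\begin{equation}\label{eq:initial}
  \bigl(l+(v_k+U\bmod 1)\bigr)\,b^{-3}2^{-i_2},\qquad l\in\N_0 .
\end{equation}
Then \eqref{eq:net} is clear for shapes $\bj$ with $j_2\le i_2+3\beta$.
If $j_2=i_2+3\beta+e$ with $e>0$ and $|\bj|\le|\bi|$,
the base of the box is a union of aligned blocks of $2^e$ intervals.
Each block contributes exactly one tooth, which again gives~\eqref{eq:net}.

A signed measure is \emph{balanced} at shape $\bi$
if both marginals of its restriction to each $R\in\D_\bi$ vanish.
For a function $g$, let $\bar g$ be the function of its cell averages.

\begin{lemma}\label{lem:step}
Let $\rho$ be a comb of shape $\bi$, and let the function $g$ be balanced at shape $\bi$
with $|g|\le1$.
There is a random comb $\rho^+$ of shape $\bi+(\beta,-\beta)$,
whose restrictions to the boxes of $\D_\bi$ are independent,
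such that $\rho^+-\rho$ is balanced at shape $\bi$ and
\[
  \rho^+\le b\rho,\qquad \E\rho^+=(1+\bar g)\rho,\qquad
  |(\rho^+-\rho-g)(Z)|\le|Z|/b\quad\text{for all cells }Z.
\]
\end{lemma}
\begin{proof}
We treat the boxes $R\in\D_\bi$ independently.
The values of $b(1+\bar g)$ on the cells of $R$ form a non-negative matrix
whose row and column sums all equal $b^2$.
By integrality of transportation polytopes, it is the expectation of a random integer matrix
$(N_Z)$ with the same row and column sums in which each entry is rounded up or down.
(This is unbiased controlled rounding~\cite{Cox87}.)
Distribute the $b^2$ teeth of each row uniformly at random among its cells,
giving $N_Z$ teeth to the cell $Z$.
Shrink each tooth to its part in the assigned cell, keeping its mass.

A tooth is assigned to $Z$ with probability $(1+\bar g|_Z)/b$,
and $\rho^+(Z)=N_Z|Z|/b$. This gives the three displayed properties.
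The heights of the teeth do not change and each column receives $b^2$ teeth,
so $\rho^+-\rho$ is balanced.
The indicator of a box of level at most $|\bi|$, restricted to $R$,
depends on only one variable. Hence the mass of such a box does not change.
The columns are the rows of the new shape, so $\rho^+$ is a comb.
\end{proof}

We say that the step is \emph{steered} by $g$,
and we call $\tau:=\rho^+-\rho-g$ its \emph{defect}.
A random function $g\in V_{\bi+(1,1)}$ is \emph{admissible} at shape $\bi$
if it is balanced at shape $\bi$ and
\[
  |g|\le1,\qquad [g(\phi)]\le b\,2^{-|\bi|/2}\|\phi\|_2
  \quad\text{for all test functions }\phi\in L_2 .
\]

\begin{lemma}\label{lem:defect}
Let $g$ be admissible at shape $\bi$.
Let $\tau$ be the defect of a step from a fixed comb $\rho$,
steered by $g$ and performed with fresh randomness.
Let $\phi\in V_{\bi+\bv}$ and $\ell:=\max\{v_1+v_2,0\}$.
Then, for $\nu\in\{\tau,g\}$,
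\begin{equation}\label{eq:defect}
  |\nu(\phi)|\le C\kappa\,2^{\ell}\|\phi\|_1,\qquad
  [\nu(\phi)]\le C\kappa\,2^{\ell/2}\,b\,2^{-|\bi|/2}\|\phi\|_2
\end{equation}
with $\kappa=\kappa_1:=2^{\min\{v_1,v_2,0\}}$.
For $\nu=\tau$ we may also take $\kappa=\kappa_2:=b^{-1}2^{\max\{v_1,v_2,0\}}$.
\end{lemma}
\begin{proof}
Let $\phi^*$ equal $\sup_{R'}|\phi|$ on each $R'\in\D_{\bi+\bv}$.
By~\eqref{eq:net}, each of $\rho,\rho^+,\lambda$ gives mass at most $2^\ell|R'|$ to $R'$.
Equivalence of norms for polynomials therefore yields
\begin{equation}\label{eq:star}
  \int(\phi^*)^q\,\mathrm d(\rho+\rho^++\lambda)\le C2^\ell\|\phi\|_q^q,\qquad q=1,2.
\end{equation}
For any balanced $\nu$ and any $R\in\D_\bi$ we claim that
\begin{equation}\label{eq:local}
  |\nu(\phi\one_R)|\le\min\Bigl\{C\kappa_1\int_R\phi^*\,\mathrm d|\nu|,\ \
     C\kappa_2\int_R\phi^*\,\mathrm d|\nu|+\sum_{Z\subset R}|\nu(Z)|\inf_Z\phi^*\Bigr\}.
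\end{equation}
If $v_1\le0$, subtract from $\phi(x,y)$ its value $\phi(x_0,y)$ on the left edge of $R$.
This does not change the integral.
By Markov's inequality for polynomials, the difference is at most $C2^{v_1}\phi^*$.
The case $v_2\le0$ is symmetric, and otherwise $\kappa_1=1$.
For the second bound we may assume $\max\{v_1,v_2\}\le\beta$, since otherwise $\kappa_2>1$.
Then $\phi$ is a polynomial on each cell, with oscillation at most $C\kappa_2\phi^*$.
This proves~\eqref{eq:local}.

Since $|\tau|\le\rho+\rho^++\lambda$, $|g|\le 1$ and $|\tau(Z)|\le\kappa_2|Z|$,
the first estimate in~\eqref{eq:defect} follows from \eqref{eq:star} and~\eqref{eq:local}.
For the second one, write
\[
  \tau=\zeta+(\bar g\rho-g),\qquad \zeta:=\rho^+-(1+\bar g)\rho .
\]
Both parts are balanced.
Given $g$, the variables $\zeta(\phi\one_R)$ are independent and centred.
Moreover, $|\zeta|\le b\rho$ and $|\zeta(Z)|\le|Z|/b$.
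By~\eqref{eq:local} and the Cauchy--Schwarz inequality,
\[
  |\zeta(\phi\one_R)|^2\le C\kappa^2b^2\,2^{-|\bi|}\int_R(\phi^*)^2\,\mathrm d(\rho+\lambda).
\]
Hoeffding's inequality and~\eqref{eq:star} give the required bound on $[\zeta(\phi)]$.

The measure $\bar g\rho-g$ is linear in $g$ and gives mass zero to each cell.
Let $g^*$ equal $\sup_R|g|$ on each $R\in\D_\bi$.
For every balanced $g\in V_{\bi+(1,1)}$, \eqref{eq:local} and~\eqref{eq:star} imply
\[
  |(\bar g\rho-g)(\phi)|\le C\kappa\int g^*\phi^*\,\mathrm d(\rho+\lambda)
   \le C\kappa\,2^{\ell/2}\|g\|_2\|\phi\|_2 ,
\]
where the norm of $g$ is taken over the finitely many boxes $R$ that meet $\{\phi^*\neq0\}$.
Hence $(\bar g\rho-g)(\phi)=g(\tilde\phi)$ for a \emph{non-random} test function with
$\|\tilde\phi\|_2\le C\kappa2^{\ell/2}\|\phi\|_2$.
Admissibility now gives the required bound.
The same argument, with $\kappa=\kappa_1$, applies to $\nu=g$.
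\end{proof}

Next we split the low-frequency part of a defect into steering functions for coarser combs.
For a shape $\bi$ and $k\in\Z$ put
\[
  T^{\bi}_k:=\begin{cases}
    (P_{i_1+k+1}-P_{i_1+k})\otimes P_{i_2-k}&\text{if }k\ge1,\\
    P_{i_1+1}\otimes P_{i_2}&\text{if }k=0,\\
    P_{i_1+k+1}\otimes(P_{i_2-k}-P_{i_2-k-1})&\text{if }k\le-1.
  \end{cases}
\]
These are orthogonal projections onto subspaces of $V_{\bi+(k+1,-k)}$,
with norm at most $C$ on~$L_1$.
They act on measures by $(T_k^\bi\tau)(\phi):=\tau(T_k^\bi\phi)$. We need two properties.

\begin{itemize}
\item[(T1)] \emph{If $\phi\in V_\bj$ with $|\bj|\le|\bi|+1$, then $\sum_kT_k^\bi\phi=\phi$.}
Indeed, $\phi\in V_{\bi+(k_0+1,-k_0)}$ for some $k_0$.
Only the terms with $k$ between $0$ and $k_0$ can be non-zero, and they telescope.

\item[(T2)] \emph{If $\tau$ is balanced at shape $\bi$,
then $T_k^\bi\tau$ is balanced at shape $\bi+(k,-k-1)$.}
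To see this, let $I\times J$ have the latter shape.
The first factor of $T_k^\bi$ annihilates $\one_I$ if $k\ge1$.
If $k\le0$, it reproduces $\one_I$, and $|I|\ge2^{-i_1}$.
In both cases $\tau(T_k^\bi(\one_I\otimes\varphi))=0$ for all~$\varphi$.
Likewise, the second factor annihilates $\one_J$ if $k\le-1$.
If $k\ge0$, it reproduces $\one_J$, and $|J|\ge2^{-i_2}$.
\end{itemize}

We can now describe the process.
Fix $m\in\N$, put $T:=(m+1)^2$, and let $A\ge1$.
A \emph{site} is a pair $(a,u)$ with $a\in\{0,\dots,m\}$ and $u\in\Z$.
Its mass and its shape at time $t\in\{-T,\dots,T\}$ are
\[
  M_{a,u}:=A^a\,2^{-\max\{|u|,\,\beta a\}/4},\qquad
  \bi(a,u):=(\beta t+u,\ m-a-\beta t-u).
\]
The site is \emph{active} if $|u|\le\beta(a+1)$.
Every active site carries a comb $\rho_{a,u}$ of its shape,
initialized by~\eqref{eq:initial} at time $-T$.
To pass from time $t$ to $t+1$, put $g_{0,u}:=0$ and do the following for $a=0,1,\dots,m$.
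\begin{enumerate}
\item At each active site $(a,u)$, perform a step steered by $g_{a,u}$
  and let $\tau_{a,u}$ be its defect. At each inactive site put $\tau_{a,u}:=-g_{a,u}$.
\item If $a<m$, define $g_{a+1,v}$ for all $v\in\Z$ by
\begin{equation}\label{eq:steer}
  M_{a+1,v}\,g_{a+1,v}:=-\sum_{u\in\Z}M_{a,u}\,T^{\bi(a,u)}_{v-u}\tau_{a,u}.
\end{equation}
\end{enumerate}

\begin{lemma}\label{lem:admissible}
There is a constant $A=A(r)$, independent of $\beta$, such that,
conditionally on the history up to time $t$,
every $g_{a,u}$ is admissible at shape $\bi(a,u)$.
In particular, the process is well defined.
\end{lemma}
\begin{proof}
We use induction on $a$.
By (T2), the terms in~\eqref{eq:steer} are balanced at shape $\bi(a+1,v)$,
and they belong to $V_{\bi(a+1,v)+(1,1)}$.
Put $k:=v-u$.
We apply Lemma~\ref{lem:defect} to $\tau_{a,u}(T_k^{\bi(a,u)}\phi)$ with $\bv=(k+1,-k)$.
Here $\ell=1$, $\kappa_1\le2^{1-|k|}$ and $\kappa_2\le2^{1+|k|}/b$.
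At an inactive site we take $\kappa=\kappa_1$. At an active site we take
\[
  \kappa=\min\{\kappa_1,\kappa_2\}\le\kappa_1^{3/4}\kappa_2^{1/4}\le2^{1-\beta/4-|k|/2}.
\]
In both cases the definition of the masses gives
\[
  M_{a,u}\,\kappa\le\frac2A\,M_{a+1,u}\,2^{-|k|/2}\le\frac2A\,M_{a+1,v}\,2^{-|k|/4}.
\]
Thus~\eqref{eq:steer} converges uniformly.
Summing over $k$, we obtain $\|g_{a+1,v}\|_\infty\le C/A$
and $[g_{a+1,v}(\phi)]\le(C/A)\,b\,2^{-(m-a)/2}\|\phi\|_2$.
It suffices to take $A\ge C$.
\end{proof}

With this $A$, we fix $\beta$ so that $A2^{-\beta/16}\le2^{-r-4}$. Then
\begin{equation}\label{eq:mass}
  M_{a,u}\le2^{-(r+4)a}\,2^{-3|u|/16}.
\end{equation}
Let $\mu_t:=\sum M_{a,u}\rho_{a,u}$ be the state at time $t$ and let $M:=\sum M_{a,u}\asymp1$,
where both sums run over the active sites.
The \emph{steered comb rule} is obtained from $\mu_T/M$ by moving the mass of each tooth
in $[0,1)^2$ to a uniformly distributed point of that tooth.

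At time $T$, a comb at $(a,u)$ has exactly $b^32^{m-a}$ teeth in $[0,1)^2$.
The number of nodes is therefore $\sum_a(2\beta(a+1)+1)\,b^32^{m-a}\asymp2^m$.
We let $Q_n$ be the rule with the largest $m$ for which this number is at most $n$.
The weights are positive and sum to one.
The rule is unbiased: admissible functions have centred cell averages,
so each comb is a martingale with expectation $\lambda$.

\begin{lemma}\label{lem:level}
Let $0<\theta\le\frac18$ and $l\in\N_0$. Put
$\omega_l:=2^{-(r+1)(m-l)}$ for $l\le m$, and $\omega_l:=2^{\theta(l-m)}$ for $l>m$.
Let $\phi=\sum_{\bj\in\N_0^2,\,|\bj|=l}\phi_\bj$ with $\phi_\bj\in V_\bj$,
and put $c_R:=\sup_R|\phi_\bj|$ for $R\in\D_\bj$. Then
\[
  |(\mu_T-\mu_{-T})(\phi)|\preceq2^{-m}\omega_l\|c\|_{\ell_1},\qquad
  [(\mu_T-\mu_{-T})(\phi)]\preceq2^{-m}\omega_l\|c\|_{\ell_2}.
\]
\end{lemma}
\begin{proof}
We have $\mu_{t+1}-\mu_t=\sum_{a,u}M_{a,u}(g_{a,u}+\tau_{a,u})$, with the sum over all sites.
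Put $a_0:=(m-l)_+$.
By (T1) and~\eqref{eq:steer}, when we test against $\phi_\bj$,
the defects of each layer $a<a_0$ cancel the steering functions of layer $a+1$. Thus
\[
  (\mu_{t+1}-\mu_t)(\phi_\bj)
   =\sum_{a\ge a_0}\sum_uM_{a,u}\tau_{a,u}(\phi_\bj)+\sum_{a>a_0}\sum_uM_{a,u}g_{a,u}(\phi_\bj).
\]
Apply Lemma~\ref{lem:defect} with $\bv=\bj-\bi(a,u)$.
Here $\ell=l-m+a\le a+(l-m)_+$ and $v_1=j_1-\beta t-u$.
Since $\min\{v_1,v_2\}\le\ell-|v_1|$, we have
\[
  \kappa_1\le\kappa_1^\theta\le2^{\theta(\ell+|u|-|j_1-\beta t|)}.
\]
In both estimates of~\eqref{eq:defect}, the factors that grow with $a$ are at most $4^a$.
By~\eqref{eq:mass}, the sums over $u$ and $a$ are geometric, and we obtain
\begin{align*}
  |(\mu_{t+1}-\mu_t)(\phi_\bj)|&\preceq\omega_l\,2^{l-m}\,2^{-\theta|j_1-\beta t|}\,\|\phi_\bj\|_1,\\
  [(\mu_{t+1}-\mu_t)(\phi_\bj)]&\preceq\omega_l\,2^{l/2-m}\,2^{-\theta|j_1-\beta t|}\,\|\phi_\bj\|_2 .
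\end{align*}
The second bound holds conditionally on the history up to time $t$.
Summing the first bound over $\bj$ and $t$ proves the first claim,
because $\sum_\bj\|\phi_\bj\|_1\le2^{-l}\|c\|_{\ell_1}$.
For the second claim we use the triangle inequality in $\bj$ and add squares in $t$,
see Lemma~\ref{lem:stoch}(a). It remains to note that, by Young's inequality,
\[
  \sum_t\Bigl(\sum_{|\bj|=l}2^{-\theta|j_1-\beta t|}\|\phi_\bj\|_2\Bigr)^2
  \preceq\sum_{|\bj|=l}\|\phi_\bj\|_2^2\le2^{-l}\|c\|_{\ell_2}^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:plane}
Let $r\in\N$. The steered comb rules $Q_n$ are linear and unbiased,
have positive weights with sum one, and depend only on $n$ and $r$.
For all $s\in\{1,\dots,r\}$ and $1<p<\infty$, with $\Lambda=\min\{\log\delta^{-1},\,n\log n\}$,
\[
  e\bigl(Q_n,\delta,\W_p^s([0,1]^2)\bigr)\asymp\eMC\bigl(n,\delta,\W_p^s([0,1]^2)\bigr)
  \asymp n^{-s-\gamma}\Lambda^\gamma(\log\Lambda)^{1/2-\gamma}.
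\]
\end{theorem}
\begin{proof}
The lower bound is part of Theorem~\ref{thm:general}.
For the upper bound we may assume $p\le2$, so that $1+\sigma=s+\gamma$.
Let $\|f\|_\W\le1$.
At time $-T$ the teeth span the unit square and their spacing is at most $2^{-m^2}$.
At time $T$ their length is at most $2^{-m^2}$. By H\"older continuity,
\[
  \bigl|Q_n(f)-\Int f-M^{-1}(\mu_T-\mu_{-T})(f)\bigr|\preceq2^{-m^2(1-1/p)}\preceq n^{-s-1}.
\]
It remains to estimate $(\mu_T-\mu_{-T})(f)$.
Take $\theta:=\min\{\frac18,\frac\sigma2\}$.
Then $\sum_l\omega_l2^{-\sigma l}\preceq2^{-\sigma m}$.

Let $k:=L/\log L$.
On every level, split the boxes into two families by Lemma~\ref{lem:split}(b),
and split the functions $f_\bj$ accordingly. This gives $f=f'+f''$.
Lemma~\ref{lem:level}, summed over the levels, yields
\[
  |(\mu_T-\mu_{-T})(f')|\preceq n^{-s-\gamma}k^\gamma\sqrt{\log k},\qquad
  [(\mu_T-\mu_{-T})(f'')]\preceq n^{-s-\gamma}k^{\gamma-1/2}.
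\]
With probability at least $1-\delta$, the error is therefore at most a constant times
\[
  n^{-s-\gamma}\bigl(k^\gamma\sqrt{\log k}+k^{\gamma-1/2}\sqrt L\bigr)
  \preceq n^{-s-\gamma}L^\gamma(\log L)^{1/2-\gamma}.
\]

For $L>n\log n$ we show that the error is always $\preceq n^{-s}\sqrt{\log n}$.
By Lemma~\ref{lem:LP} and the Cauchy--Schwarz inequality,
the numbers $c_R(f)$ of level $l$ have sum $\preceq2^{(1-s)l}\sqrt{l+1}$.
By Lemma~\ref{lem:level}, the levels $l\le m$ contribute $\preceq2^{-sm}\sqrt m$.
Now let $l>m$ and $\mu\in\{\mu_T,\mu_{-T}\}$.
For $|\bj|=l$, let $G_\bj$ equal $\mu(R)/|R|$ on each $R\in\D_\bj$ in the unit square.
By \eqref{eq:net} and~\eqref{eq:mass},
$\|G_\bj\|_1=M$ and $\|G_\bj\|_\infty\le\sum M_{a,u}2^{l-m+a}\preceq2^{l-m}$.
With $p^*:=p/(p-1)\ge2$, Lemma~\ref{lem:LP} gives
\[
  \Bigl|\sum_{|\bj|=l}\mu(f_\bj)\Bigr|
  \le\Bigl\|\Bigl(\sum_{|R|=2^{-l}}c_R(f)^2\one_R\Bigr)^{1/2}\Bigr\|_p
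     \Bigl(\sum_{|\bj|=l}\|G_\bj\|_{p^*}^2\Bigr)^{1/2}
  \preceq2^{-sl}\,2^{(l-m)/p}\sqrt{l+1}.
\]
Since $s>1/p$, the sum over $l>m$ is again $\preceq2^{-sm}\sqrt m$.
\end{proof}

\begin{remark}[Constants]
The base $b$ is very large, and so are the constants in Theorem~\ref{thm:plane}.
The theorem concerns the number of function values.
We make no claim about practical performance.
\end{remark}

\section{Stratified scrambled nets}\label{sec:nets}

We now allow any dimension $d$ and take $r=s$.
As in SCV~\cite{Ku23}, we subtract an interpolant and treat the strata independently.
Within each stratum we use Dick's interlaced version~\cite{Di11}
of Owen's scrambled nets~\cite{Ow95}.
We analyse these nets in the Haar basis, in the spirit of~\cite{HHY04}.

Put $\alpha:=s+1$ and $D:=\alpha d$.
Index the coordinates of $[0,1)^D$ by pairs $(i,k)$ with $1\le i\le d$ and $1\le k\le\alpha$.
The interlacing map $\Phi\colon[0,1)^D\to[0,1)^d$ takes binary digit number $j$
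of coordinate $(i,k)$ as digit number $\alpha(j-1)+k$ of coordinate $i$.
It preserves Lebesgue measure.

Let $h$ range over the tensor product Haar functions on $[0,1)^D$,
normalized to have values in $\{0,\pm1\}$, and put $R_h:=\{h\ne0\}$.
A univariate factor has index $0$ if it is constant,
and index $l\ge1$ if it lives on an interval of length $2^{1-l}$.
Thus $h$ has a multi-index $\bl\in\N_0^D$ and a level~$|\bl|$.
Let $\partial_\bl$ be the product, over the coordinates with $l_{ik}\ge1$,
of the operators $\frac12(\mathrm{id}-\mathrm{flip})$,
where the flip changes digit number $l_{ik}$ of that coordinate.
For a function $F$ on $[0,1)^D$ put
\[
  \hat F_h:=\frac1{|R_h|}\int hF=\frac1{|R_h|}\int h\,\partial_\bl F,
  \qquad o_h(F):=\sup_{R_h}|\partial_\bl F|\ \ge\ |\hat F_h| .
\]

\begin{lemma}\label{lem:interlace}
Let $p\le2$, and let $q=2$ or $p<q<2$.
For every $l\in\N_0$, the numbers $o_h(f\circ\Phi)$ with $h$ of level $l$
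have $\ell_q$-norm $\preceq2^{-\sigma l}\|f\|_\W$.
\end{lemma}
\begin{proof}
Fix $\bj\in\N_0^d$ and $\bl\in\N_0^D$, and put $x_{ik}:=l_{ik}-j_i/\alpha$.
For $R\in\D_\bj$, the set $\Phi^{-1}(R)$ is a dyadic box with sides $\asymp2^{-j_i/\alpha}$.
It meets $\preceq\prod2^{(x_{ik})_+}$ of the sets $R_h$ with multi-index~$\bl$.
A flip with $\alpha(l_{ik}-1)+k>j_i$ moves a point of $R$ within $R$,
by a distance $\asymp2^{-\alpha l_{ik}}$. For the other flips, $x_{ik}\le1$.
All flips preserve $R_h$. Markov's inequality for polynomials thus gives
\[
  o_h(f_\bj\circ\Phi)\preceq\prod_{i,k}2^{-\alpha(x_{ik})_+}\cdot
   \max\{c_R(f)\colon R\in\D_\bj,\ \Phi^{-1}(R)\cap R_h\ne\emptyset\}.
\]
We have $|\bl|-|\bj|=\sum x_{ik}$ and $0<\sigma<\alpha-1$. Hence, for some $\epsilon>0$,
\[
  2^{\sigma|\bl|}\bigl\|(o_h(f_\bj\circ\Phi))_{h\text{ of multi-index }\bl}\bigr\|_{\ell_q}
  \preceq2^{-\epsilon\left||\bl|-|\bj|\right|}\prod_{i,k}2^{-\epsilon|x_{ik}|}\cdot
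     2^{\sigma|\bj|}\bigl\|(c_R(f))_{R\in\D_\bj}\bigr\|_{\ell_q}.
\]
The matrix $(\prod2^{-\epsilon|x_{ik}|})_{\bl,\bj}$ has bounded row and column sums.
Apply Schur's test and Lemma~\ref{lem:split}(a) for each value of $|\bj|$,
and then sum over these values.
\end{proof}

There is $t_0=t_0(D)$ such that for every $N=2^m\ge2^{t_0}$ some set of $N$ points
has exactly $2^{t_0}$ points in each dyadic box of $[0,1)^D$ of level $m-t_0$.
Owen's nested scrambling $\pi$ preserves this property almost surely, see~\cite{DP10}.
Let $S_N(f)$ be the mean of $F=f\circ\Phi$ over the scrambled points,
and let $\chi_h$ be the sum of $h$ over these points.
The Haar series of $F$ converges uniformly by Lemma~\ref{lem:interlace}, so
\[
  S_N(f)-\Int f=\frac1N\sum_{h\text{ of level }>m-t_0}\hat F_h\,\chi_h .
\]
For these $h$ we have $|\chi_h|\le2^{D+t_0}$ and $\E\chi_h=0$. Moreover,
\begin{equation}\label{eq:chaos}
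  \Bigl\|\sum_hz_h\chi_h\Bigr\|_{L_u}\preceq u^{D/2}\|z\|_{\ell_2}\qquad\text{for all }u\ge2 .
\end{equation}
Indeed, in one coordinate the Haar function of an interval $I$ satisfies
$h_I\circ\pi=\epsilon_Ih_{\pi^{-1}(I)}$.
Here the $\epsilon_I$ are independent symmetric signs,
and $\pi^{-1}(I)$ is determined by the signs of longer intervals.
So if we group the sum by the first factor of $h$,
starting with the constant and ordering the intervals by decreasing length,
we obtain a martingale.
Apply Lemma~\ref{lem:stoch}(c), and repeat with the other coordinates inside each group.
This proves~\eqref{eq:chaos}.
Together with Lemma~\ref{lem:interlace}, used with $p=2$ if $p>2$, we get
\begin{equation}\label{eq:moments}
  \|S_N(f)-\Int f\|_{L_u}\preceq u^{D/2}N^{-s-\gamma}\|f\|_\W .
\end{equation}

We turn to the stratification. Let $K\ge s$.
Join local Lagrange interpolants of degree $s-1$ on the grid $\{0,\frac1K,\dots,1\}$
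by a smooth partition of unity.
This gives a linear operator $I$ that is bounded on $C([0,1])$, uniformly in $K$.
Each value of $Ig$ depends on boundedly many values of $g$,
and the usual local error estimate reads
\[
  \sum_{i=0}^sK^{s-i}\|(g-Ig)^{(i)}\|_p\preceq\|g^{(s)}\|_p .
\]
Let $I_k$ be this operator acting on the $k$-th variable, and write
\[
  f=I_1\cdots I_df+\sum_{k=1}^dI_1\cdots I_{k-1}(\mathrm{id}-I_k)f .
\]
For the $k$-th summand, cut the range of $x_k$ into $K$ equal parts,
stretch each of the resulting slabs to the unit cube, and multiply the function by $K^\sigma$.
We obtain functions $\varphi_1,\dots,\varphi_{dK}$ with
\begin{equation}\label{eq:strata}
  \Int f=\Int(I_1\cdots I_df)+K^{-1-\sigma}\sum_{i=1}^{dK}\Int\varphi_i,
  \qquad\sum_i\|\varphi_i\|_\W^p\preceq\|f\|_\W^p .
\end{equation}
The first integral is computed exactly from $(K+1)^d$ function values.
Each value of $\varphi_i$ costs boundedly many values of $f$.
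We choose powers of four $K\asymp n^{1/(2d)}$ and $N=2^m\asymp n/K$,
with the second constant so small that the methods below use at most $n$ values.

\begin{theorem}\label{thm:p>2}
Let $s,d\in\N$. There are a constant $B=B(s,d)$ and unbiased $B$-stable linear rules $Q_n$,
independent of $\delta$ and $p$, with the following property.
For each $2<p<\infty$ there is $c>0$ such that, for $\log\delta^{-1}\le n^c$,
\[
  e(Q_n,\delta,\W)\asymp\eMC(n,\delta,\W)\asymp n^{-s-1/2}\sqrt{\log\delta^{-1}}.
\]
\end{theorem}
\begin{proof}
In~\eqref{eq:strata}, estimate the integrals $\Int\varphi_i$ by independent copies of $S_N$.
Every realization satisfies $|Q_n(f)|\preceq\|f\|_\infty$, so the rule is stable.
Let $\|f\|_\W\le1$ and $a_i:=\|\varphi_i\|_\W$.
Then $\|a\|_{\ell_2}\preceq K^{1/2-1/p}$, and $\|a\|_{\ell_u}\preceq1$ for $u\ge p$.
By~\eqref{eq:moments} and Lemma~\ref{lem:stoch}(d),
\[
  \|Q_n(f)-\Int f\|_{L_u}\preceq n^{-s-1/2}\bigl(\sqrt u+u^{1+D/2}K^{1/p-1/2}\bigr).
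\]
Take $u=L$ and apply Markov's inequality.
The first term dominates for $L\le n^c$ with $c:=(\frac12-\frac1p)/(d(D+1))$.
The lower bound is~\eqref{eq:KR}.
\end{proof}

For $p\le2$, a few strata may carry most of the error.
An adaptive method can search for them.
The following bound is all that we need for the comparison with linear rules.

\begin{theorem}\label{thm:adaptive}
Let $s,d\in\N$, $1<p\le2$ and $\eta>0$. For $\delta\ge n^{-2}$,
\[
  \eMC(n,\delta,\W)\preceq n^{-s-\gamma}(\log\delta^{-1})^{\gamma+\eta}.
\]
\end{theorem}
\begin{proof}
It suffices to achieve failure probability $5\delta$ whenever $L\le3\log n$.
Let $\|f\|_\W\le1$.

\emph{The method.}
There is a sparse grid of at most $N$ points such that
\[
  \|g\|_\infty+\sqrt N\,\|g\|_2\le N^{-\sigma}(\log N)^{O(1)}\|g\|_\W
\]
for every $g$ that vanishes on it.
This is Smolyak's construction applied to piecewise polynomial interpolation,
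see~\cite[Ch~5]{DTU18}.
From each $\varphi_i$ in~\eqref{eq:strata} we subtract its interpolant
of minimal $\W$-norm on this grid, whose integral is determined by the data.
We call the remainder $\varphi_i$ again and put
$a_i:=\|\varphi_i\|_\W$ and $F_i:=N^\sigma\varphi_i\circ\Phi$. Then
\[
  \|a\|_{\ell_p}\preceq1,\qquad\|F_i\|_\infty^2+N\|F_i\|_2^2\le(\log N)^{O(1)}a_i^2 .
\]
For each $i$, draw a pilot sample of $N$ independent uniform points,
and let $Y_i$ be the sum of $F_i^2$ over them.
The $\sqrt K$ indices with the largest $Y_i$ are called \emph{refined}.
We estimate $\Int\varphi_i$ by $S_{N\sqrt K}$ for refined $i$ and by $S_N$ otherwise,
with independent scramblings.
Let $Z_i$ be the error of this estimate, multiplied by $N^{1+\sigma}$.
We have to show that $|\sum_iZ_i|\preceq L^{\gamma+\eta}$.

\emph{The pilot sample.}
Let $\epsilon>0$ be small. Put
\[
  \vartheta:=K^{-1/8},\qquad E_i:=\{|F_i|>\vartheta\},\qquad k_i:=N|E_i|,\qquad\Gamma:=D+2 .
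\]
Call $i$ \emph{heavy} if $a_i>L^{-\Gamma}$. There are $\preceq L^{2\Gamma}$ heavy indices.
Let $\mathcal I$ consist of the heavy indices with $k_i>L^\epsilon$
whose pilot sample misses $E_i$.
For large $n$, each of the following events has probability at least $1-\delta$.
\begin{enumerate}
\item Every unrefined $i$ has $Y_i\le\vartheta^2$, so its pilot sample misses $E_i$.
Indeed, $\sum_iY_i$ is a sum of independent non-negative terms,
and both the terms and the expectation are at most $(\log N)^{O(1)}$.
Chernoff's bound gives $\sum_iY_i\le(\log N)^{O(1)}L\le\vartheta^2\sqrt K$.
\item Every $i$ with $Y_i\le\vartheta^2$ has $N\|F_i\one_{E_i^c}\|_2^2\le\vartheta$.
Indeed, if this inequality fails, Chernoff's bound gives
$\P(Y_i\le\vartheta^2)\le e^{1-1/(2\vartheta)}\le\delta/(dK)$.
\item $\sum_{i\in\mathcal I}k_i\preceq L$.
Indeed, $E_i$ is missed with probability at most $e^{-k_i}$, so
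$\E\exp(\frac12\sum_{i\in\mathcal I}k_i)\le(1+e^{-L^\epsilon/2})^{O(L^{2\Gamma})}\preceq1$.
\end{enumerate}
We fix a pilot sample with these three properties.

\emph{Splitting the errors.}
Let $i$ be heavy and unrefined, and write $F=F_i$. Then $Z_i=\sum_h\hat F_h\chi_h$.
Put $\theta_h:=|E_i\cap R_h|/|R_h|$.
At all but a fraction $2^D\theta_h$ of the points of $R_h$,
the difference $\partial_\bl F$ uses only values of $F$ outside $E_i$. Therefore
\begin{equation}\label{eq:coef}
  |\hat F_h|\le2^D\theta_h\,o_h(F)+\frac1{|R_h|}\int_{R_h\setminus E_i}|F| .
\end{equation}
Put $l_1:=m+(\Gamma/\sigma)\log_2L$.
Let $Z_i'$ collect the terms of level at most $l_1$ for which the first summand
in~\eqref{eq:coef} is the larger one.
For all other indices $i$, put $Z_i':=0$.
In either case let $Z_i'':=Z_i-Z_i'$. All these variables are centred.

We claim that, for all $i$ and all $u\ge2$,
\begin{equation}\label{eq:flat}
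  \|Z_i''\|_{L_u}\preceq u^{D/2}\min\{a_i,\,L^{-\Gamma}\}.
\end{equation}
For indices that are refined or not heavy, this follows from~\eqref{eq:moments}.
For the others we use~\eqref{eq:chaos}.
By Lemma~\ref{lem:interlace}, all coefficients of $Z_i$ together have $\ell_2$-norm $\preceq a_i$,
and those of level above $l_1$ have $\ell_2$-norm $\preceq L^{-\Gamma}$.
By~\eqref{eq:coef} and the second event,
the squares of the remaining coefficients of $Z_i''$ sum to at most
\[
  4\sum_{|\bl|\le l_1}2^{|\bl|}\|F\one_{E_i^c}\|_2^2\le(\log N)^{O(1)}\vartheta\le L^{-2\Gamma}.
\]
This proves~\eqref{eq:flat}.
Lemma~\ref{lem:stoch}(d) with $u=L\ge4$ now shows that, with probability at least $1-\delta$,
\[
  \Bigl|\sum_iZ_i''\Bigr|\preceq L^{1/2-\Gamma(2-p)/2}+L^{1+D/2-\Gamma/2}\preceq L^\gamma .
\]

To bound $Z_i'$, take $q=2$ if $p=2$, and $q$ slightly larger than $p$ otherwise.
Since $\theta_h\le1$, Lemma~\ref{lem:count} shows that the numbers $\theta_h$ of level $l$
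have $\ell_{q/(q-1)}$-norm $\preceq(1+2^{l-m}k_i)^{\gamma+\epsilon}$.
By H\"older's inequality, Lemma~\ref{lem:interlace} and $\sigma\ge\gamma$,
\[
  |Z_i'|\preceq a_i\sum_{m-t_0<l\le l_1}2^{-\sigma(l-m)}(1+2^{l-m}k_i)^{\gamma+\epsilon}
  \preceq a_i\,(1+k_i)^{\gamma+\epsilon}L^{\epsilon\Gamma/\sigma}.
\]
H\"older's inequality and the third event give
\[
  \sum_{i\in\mathcal I}|Z_i'|\preceq L^{\epsilon\Gamma/\sigma}\|a\|_{\ell_p}
   \Bigl(\sum_{i\in\mathcal I}k_i\Bigr)^{\gamma+\epsilon}\preceq L^{\gamma+O(\epsilon)}.
\]
By the first event, the heavy unrefined indices outside $\mathcal I$ have $k_i\le L^\epsilon$.
By Lemma~\ref{lem:stoch}(b), the sum of their $Z_i'$ is $\preceq L^{\gamma+O(\epsilon)}$
in absolute value, with probability at least $1-\delta$.
We finish by choosing $\epsilon$ small in terms of $\eta$.
\end{proof}

\section{Lower bounds}\label{sec:LB}

Both lower bounds use bumps on boxes without nodes.
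This device goes back to Roth~\cite{Ro54}; see~\cite{DU15} for a version with smooth bumps.
Let $\psi(x):=x^{s+1}(1-x)^{s+1}$ on $[0,1]$, and $\psi(x):=0$ elsewhere.
For a dyadic box $R$, let $\psi_R$ be the affine copy of $\psi\otimes\dots\otimes\psi$ on $R$.
Then $0\le\psi_R\le\one_R$ and $\Int\psi_R\asymp|R|$.

Choose $m$ with $8n\le2^m<16n$. For $t\in\N$ with $(d-1)t\le m$ we use the $t^{d-1}$ shapes
\[
  J:=\{\bj\in\N_0^d\colon|\bj|=m,\ j_2,\dots,j_d<t\}.
\]
In this section, a \emph{box} has a shape in $J$, and a \emph{cell} has shape $(m,t,\dots,t)$.
Every box is a union of cells.
For a power of two $h$ with $2^{(d-1)t}\le h\le2^m$,
an \emph{$h$-slab} is a set $I\times[0,1)^{d-1}$ with $I$ dyadic of length $h2^{-m}$.
It consists of $h$ boxes of any given shape, and of $h2^{(d-1)t}$ cells.

\begin{theorem}\label{thm:general}
Let $d\ge2$ and $1<p<\infty$. Let $t\in\N$, and let $h$ be a power of two
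with $2^{(d-1)t}\le h\le n$ and $dht+2\le\log\delta^{-1}$. Then
\[
  \eMC(n,\delta,\W)\succeq n^{-s}\,(h/n)^{1-1/p}\,t^{(d-1)/2}.
\]
In particular, the lower bound in~\eqref{eq:plane} holds for $d=2$.
\end{theorem}
\begin{proof}
Run the algorithm on the zero function.
Some $h$-slab contains at most $h/8$ nodes on average,
and hence at most $h/2$ nodes with probability at least $\frac34$.
In that event, there are at most $(e2^{(d-1)t})^h\le e^{dht}$ possibilities
for the set of its occupied cells.
One of these sets therefore occurs with probability at least $\frac34e^{-dht}>2\delta$.

Let $f$ be the sum of $\psi_R$ over all boxes in the slab that avoid this set.
There are at least $h/2$ such boxes of each shape. By Lemma~\ref{lem:LP},
\[
  \Int f\succeq t^{d-1}h/n,\qquad\|f\|_\W\preceq n^st^{(d-1)/2}(h/n)^{1/p}.
\]
With probability larger than $2\delta$, the algorithm sees only zeros for both $f$ and $-f$.
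For one of these inputs, the error is thus at least $\Int f$
with probability larger than $\delta$. Normalizing $f$ proves the first claim.

Now let $d=2$.
For $p\le2$, take $h\asymp\Lambda/\log\Lambda$ with a small constant, and $t=\log_2h$.
For $p>2$ and $L\le4n$, use~\eqref{eq:KR}.
For $p>2$ and $L>4n$, take $n/2<h\le n$ and $t=\min\{\lfloor L/(4n)\rfloor,\log_2h\}$.
\end{proof}

In this proof we had to guess the positions of all nodes in a slab.
Against a stable linear rule, it is enough to guess a single point
and to place $t^{d-1}$ bumps on top of each other there.
To find the point, we apply the rule to its own error function.
Temlyakov used this idea, with the same condition on the weights,
for deterministic lower bounds on the smooth discrepancy, see~\cite[Sec~3]{Te17}.
We localize it, so that the point can be guessed with probability $e^{-O(t)}$.

\begin{theorem}\label{thm:stable}
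Let $s\in\N$, $d\ge2$, $1<p\le2$ and $B\ge1$. For $\log\delta^{-1}\le\sqrt n$,
\[
  e^B(n,\delta,\W)\succeq\frac1B\,n^{-s}
   \left(\frac{\log\delta^{-1}\cdot\min\{\log\delta^{-1},\,\log n\}^{d-2}}{n}\right)^{1-1/p}.
\]
\end{theorem}
\begin{proof}
Let $c>0$ be a small constant.
Put $t:=\lfloor c\min\{L,\log n\}\rfloor$ and $h:=2^{(d-1)t}$.
Let $k$ be the largest power of two with $kt\le cL$.
For large $n$ and $L$ we have $t\ge1$, $k\ge1$ and $kh\le n$.

Let $Q_n$ be $B$-stable.
We call an $h$-slab $S$ \emph{good} if it contains at most $h/2$ nodes
and $\sum_{\bx_i\in S}|w_i|\le4B|S|$.
If $\sum_i|w_i|\le B$, each of these two conditions fails for at most a quarter of the slabs.
Hence the expected fraction of good slabs is at least $\frac14$.
So there are $k$ fixed slabs $S_1,\dots,S_k$ among which the expected fraction of good ones
is at least $\frac14$.
With probability at least $\frac18$, at least $k/8$ of them are good.

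Consider the error measure $\nu:=\sum_iw_i\delta_{\bx_i}-\lambda$ and the functions
\[
  F_\by:=\sum_{R}\psi_R(\by)\,\psi_R,\qquad G(\by):=\nu(F_\by)=\sum_R\nu(\psi_R)\,\psi_R(\by),
\]
where $R$ runs over all boxes.
In a good slab $S$, at least half of the boxes contain no node,
and for these $\nu(\psi_R)=-\Int\psi_R$. Therefore
\[
  5B|S|\,\sup_S|G|\ \ge\ \int_SG\,\mathrm d\nu\ =\ \sum_{R\subset S}\nu(\psi_R)^2
  \ \succeq\ t^{d-1}\,2^{-m}|S| .
\]
On each of the $h^2$ cells of $S$, the function $G$ is a polynomial
of degree at most $2s+2$ in each variable.
Choose an equispaced tensor grid with $(2s+3)^d$ points in each cell,
and let $Y_S$ be the union of these grids. This set is not random.
By equivalence of norms,
\begin{equation}\label{eq:peak}
  \max_{\by\in Y_S}|\nu(F_\by)|\succeq\frac{t^{d-1}}{Bn}\qquad\text{whenever $S$ is good.}
\end{equation}

Let $\mathcal F$ be the family of all functions $f=\sum_{i=1}^k\pm F_{\by_i}$
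with $\by_i\in Y_{S_i}$.
It has at most $(2(2s+3)^dh^2)^k\le e^{L/2}$ elements if $c$ is small.
Each $f\in\mathcal F$ is a combination of at most $kt^{d-1}$ bumps with coefficients in $[-1,1]$.
Since $p\le2$, we have $(\sum\one_R)^{p/2}\le\sum\one_R$, so Lemma~\ref{lem:LP} gives
\[
  \|f\|_\W\preceq n^s\,(kt^{d-1}/n)^{1/p}.
\]
Suppose that at least $k/8$ of the slabs are good.
Choose the $\by_i$ as maximizers in~\eqref{eq:peak},
and choose the signs so that all contributions are non-negative.
This gives some $f\in\mathcal F$ with $\nu(f)\succeq kt^{d-1}/(Bn)$.
Hence one fixed $f\in\mathcal F$ satisfies this inequality
with probability at least $\frac18e^{-L/2}>\delta$.
After normalizing $f$, we obtain
\[
  e(Q_n,\delta,\W)\succeq B^{-1}n^{-s}\,(kt^{d-1}/n)^{1-1/p}.
\]
Since $kt\asymp L$, this is the assertion.
\end{proof}

\begin{corollary}\label{cor:class}
Let $s,d\in\N$ and $1<p<\infty$. There is a constant $B$ such that
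\[
  e^B(n,\delta,\W)\asymp\eMC(n,\delta,\W)\qquad\text{for }1/n\le\delta\le\delta_0
\]
if and only if $d\le2$ or $p>2$.
In all other cases, for every $\eta>0$ and in the same range of $\delta$,
\[
  \frac{e^B(n,\delta,\W)}{\eMC(n,\delta,\W)}\succeq\frac1B\,(\log\delta^{-1})^{(d-2)(1-1/p)-\eta}.
\]
\end{corollary}
\begin{proof}
For $d=1$, SCV with fixed interpolation nodes is stable and attains~\eqref{eq:KR},
see~\cite[Thm~2.1]{Ku23}.
For $d=2$ use Theorem~\ref{thm:plane}, and for $p>2$ use Theorem~\ref{thm:p>2}.
In the remaining cases, Theorems~\ref{thm:stable} and~\ref{thm:adaptive} give~\eqref{eq:gap}.
\end{proof}

\begin{remark}[Which rules are stable?]
Rules with weights $1/n$ are $1$-stable.
A rule with non-negative weights is $2$-stable if it integrates the constant $1$
up to an error of $1$ with probability at least $\frac12$.
Stability also holds for every linear rule whose root mean squared error is at most $Cn^{-1/2}$
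for all measurable $|f|\le1$, as is the case for plain Monte Carlo.
To see this, merge coinciding nodes and test with independent random signs
on finer and finer grids.
Fatou's lemma gives $\E\sum_iw_i^2\le C^2/n$, and hence $\E\sum_i|w_i|\le C$.
\end{remark}

\begin{remark}[Open problems]\label{rem:open}
Let $d\ge3$.
For $p\le2$ and $\delta\ge1/n$, the best exponent of $\log\delta^{-1}$ for stable rules
lies between $(d-1)(1-1/p)$ and $(s+1)d/2$.
The upper bound follows from~\eqref{eq:moments}. We do not know the exact value.
We also do not know whether unstable rules can be optimal.
By Corollary~\ref{cor:class}, their absolute weights would have to add up
to at least a positive power of $\log\delta^{-1}$.
For $p>2$, Theorem~\ref{thm:p>2} leaves open the range $\log\delta^{-1}>n^c$.
\end{remark}

\appendix

\section{Stochastic inequalities}\label{app:stoch}

Let $[X]$ be the smallest $K\ge0$ with $\E e^{zX}\le e^{z^2K^2/2}$ for all $z\in\R$.
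By H\"older's inequality, $[X+Y]\le[X]+[Y]$ without any independence assumption.
By Fatou's lemma, this extends to almost surely convergent series.
If $[X]<\infty$, then $\E X=0$, and $|X|\le[X]\sqrt{2\log(2/\delta)}$
with probability at least $1-\delta$.
We use the following known results.

\begin{lemma}\label{lem:stoch}\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Hoeffding, Azuma.)}
If $\E X=0$ and $|X|\le K$, then $[X]\le K$.
If $(X_t)$ is adapted to a filtration and $[X_t]\le K_t$ conditionally on the past,
with constants $K_t$, then $[\sum_tX_t]^2\le\sum_tK_t^2$.
\item[(b)] \textup{(\cite[Lem~A.1]{Ku23}; Hoeffding for $p=2$.)}
Let $1<p\le2$, and let $Z_i$ be independent and centred with $|Z_i|\le b_i$.
Then $|\sum_iZ_i|\le3(2\log\frac2\delta)^{1-1/p}\|b\|_{\ell_p}$
with probability at least $1-\delta$.
\item[(c)] \textup{(Rio~\cite{Ri09}.)}
For $u\ge2$, a martingale $X_0+X_1+\dots+X_n$ satisfies
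$\|\sum_kX_k\|_{L_u}^2\le(u-1)\sum_k\|X_k\|_{L_u}^2$.
\item[(d)] \textup{(Rosenthal's inequality, see Pinelis~\cite{Pi94}.)}
For independent centred $Z_i$ and $u\ge2$, with an absolute constant $C$,
\[
  \Bigl\|\sum_iZ_i\Bigr\|_{L_u}\le C\sqrt u\,\Bigl(\sum_i\|Z_i\|_{L_2}^2\Bigr)^{1/2}
     +Cu\,\Bigl(\sum_i\|Z_i\|_{L_u}^u\Bigr)^{1/u}.
\]
\end{enumerate}
\end{lemma}

\section{Dyadic inequalities}

All boxes in this appendix are dyadic and lie in the unit cube.
The first lemma is a standard Littlewood--Paley estimate.

\begin{lemma}\label{lem:LP}
For $f\in\W$ and finitely supported coefficients $(z_R)$,
\begin{gather*}
  \Bigl\|\Bigl(\sum_R|R|^{-2s}c_R(f)^2\one_R\Bigr)^{1/2}\Bigr\|_p\preceq\|f\|_\W,\\
  \Bigl\|\sum_Rz_R\psi_R\Bigr\|_\W\preceq\Bigl\|\Bigl(\sum_R|R|^{-2s}z_R^2\one_R\Bigr)^{1/2}\Bigr\|_p .
\end{gather*}
\end{lemma}
\begin{proof}
Let $\Psi$ be a Lipschitz function on $\R$ with support in $[0,1]$ and integral zero,
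and let $\Psi_I$ be its affine copy on a dyadic interval $I$.
It is classical, see~\cite[Sec~3]{FJ90}, that
\[
  \Bigl\|\Bigl(\sum_I|I|^{-2}\langle g,\Psi_I\rangle^2\one_I\Bigr)^{1/2}\Bigr\|_q\preceq\|g\|_q,
  \qquad1<q<\infty .
\]
By Khintchine's inequality this extends to $\ell_2$-valued $g$,
so it can be applied in each variable in turn.

For $j\ge1$, the range of $P_j-P_{j-1}$ has an orthogonal basis
that consists of affine copies of $r+1$ fixed bounded functions on $[0,1]$.
These functions are orthogonal to the polynomials of degree at most $r$.
Since $s\le r$, their $s$-th primitives are functions $\Psi$ as above.
The first claim follows by integrating by parts $s$ times in each variable with $j_k\ge1$,
and by using H\"older's inequality in the other variables.

For the second claim take $\Psi=\psi^{(s)}$.
Duality gives the bound for the derivative of order $(s,\dots,s)$.
The lower derivatives are obtained from it by integration from the boundary.
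\end{proof}

\begin{lemma}\label{lem:count}
Let $E\subset[0,1)^d$ be measurable, $l\in\N_0$ and $k:=2^l|E|$. Then
\[
  \sum_{|R|=2^{-l}}\Bigl(\frac{|R\cap E|}{|R|}\Bigr)^2\preceq k\,\log^{d-1}(2+k).
\]
\end{lemma}
\begin{proof}
Let $g_\bj$ be the part of the Haar series of $\one_E$ with multi-index $\bj$,
and put $G_i:=\sum_{|\bj|=i}g_\bj$.
By the Littlewood--Paley inequality for the Haar system
and the bound $\|g_\bj\|_\infty^2\le2^{|\bj|}\|g_\bj\|_2^2$,
\[
  \|G_i\|_4^4\preceq\sum_{|\bj|=|\bj'|=i}\int g_\bj^2\,g_{\bj'}^2\le2^i\|G_i\|_2^4 .
\]
Since $\|G_i\|_2^2=\int_EG_i\le|E|^{3/4}\|G_i\|_4$, we get $\|G_i\|_2^2\preceq|E|\,(k2^{i-l})^{1/2}$.
By orthogonality, the sum in the lemma is at most
\[
  2^l\sum_{i\le l}(l-i+1)^{d-1}\|G_i\|_2^2 .
\]
For $l-i\le2\log_2(2+k)$ use $\sum_i\|G_i\|_2^2\le|E|$.
For the other terms use the preceding estimate.
\end{proof}

\begin{lemma}\label{lem:split}
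Let $1<p\le2$, $\|f\|_\W\le1$ and $l\in\N_0$.
For boxes of level $l$ put $z_R:=2^{\sigma l}c_R(f)$.
\begin{enumerate}
\item[(a)] If $q=2$ or $p<q<2$, then $\|z\|_{\ell_q}\preceq1$.
\item[(b)] For every $k\ge2$, the boxes can be split into two families
$\mathcal R'$ and $\mathcal R''$ with
\[
  \sum_{R\in\mathcal R'}z_R\preceq k^\gamma(\log k)^{(d-1)/2},\qquad
  \Bigl(\sum_{R\in\mathcal R''}z_R^2\Bigr)^{1/2}\preceq k^{\gamma-1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $S:=(\sum_Rz_R^2\one_R)^{1/2}$.
By Lemma~\ref{lem:LP} we may assume, after multiplication by a constant, that $2^l\int S^p\le1$.
For $p=2$ this proves both claims, with $\mathcal R'=\emptyset$.

For $p<2$ we use a level set decomposition as in~\cite{CF80}.
The sets $E_i:=\{S>2^{-i}\}$, $i\in\Z$, satisfy $2^l|E_i|\le2^{ip}$.
Put a box with $z_R\ne0$ into the family $\mathcal R_i$
if $i$ is the smallest integer with $|R\cap E_i|>|R|/2$. Then $i\ge0$.
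By Lemma~\ref{lem:count}, $\#\mathcal R_i\preceq2^{ip}(i+1)^{d-1}$.
The strong dyadic maximal operator is bounded on $L_2$,
so the union $U_i$ of the boxes in $\mathcal R_i$ has measure $\preceq|E_i|$.
At least half of each of these boxes lies outside $E_{i-1}$. Hence
\[
  \sum_{R\in\mathcal R_i}z_R^2\le2^{l+1}\int_{U_i\setminus E_{i-1}}S^2\preceq2^{-i(2-p)} .
\]
By H\"older's inequality, for $1\le q\le2$,
\[
  \sum_{R\in\mathcal R_i}z_R^q\preceq2^{-i(q-p)}\,(i+1)^{(d-1)(1-q/2)}.
\]
Summation over $i$ gives (a).
For (b), let $\mathcal R'$ be the union of the families with $2^{ip}\le k$.
Use $q=1$ on $\mathcal R'$ and $q=2$ on the remaining boxes.
\end{proof}

\end{document}
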